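# A NEWTON–SECANT METHOD FOR SET-VALUED MAPS WITH DIFFERENTIABLE SUPPORT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inclusions $0\in f(x)+g(x)+F(x)-K$ in Banach spaces. Here $\nabla f$ is Lipschitz, $g$ has bounded second order divided differences, $K$ is a closed convex cone, and $F$ has bounded convex values with $F(x)-K$ closed. Gaydu, Yacinthe, Nuiro and Pietrus treated maps $F$ which are differentiable in the Nachi–Penot sense. We show that, on a connected open set, such a map with closed values only translates a fixed set.

We then let the values change shape, assuming that their support function has a Lipschitz derivative in $x$. We give a Newton–secant method with convex subproblems and a suitable bound on the steps. It converges with R-order at least $(1+\sqrt5)/2$ when the initial residual is smaller than the integral of a lower bound for the slopes of the violated support inequalities. Expressed through the usual Lipschitz and regularity constants, this threshold cannot be increased. For Nachi–Penot differentiable maps with Lipschitz derivative on a reflexive space, we also prove semilocal convergence of the original algorithm without its nesting assumption on the iterates.

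2020 *Mathematics Subject Classification:* 49J53, 47J25, 65J15, 65K10.

*Key words:* variational inclusions, support functions, divided differences, Nachi–Penot derivative, semilocal convergence.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces. We consider the problem

$$0\in f(x)+g(x)+F(x)-K, \tag{1.1}$$

where $f$ is a smooth function, $g$ is a function used through its divided differences $[u,v;g]$, $F$ is a convex-valued map and $K\subset Y$ is a closed convex cone.

For $g=0$ and $F=\{0\}$, Robinson [19] proved a Kantorovich theorem for the method which takes the shortest step solving the linearized inclusion. Burke and Ferris [4] and Li and Ng [13] extended this approach to convex composite problems, and Ferreira [10] analysed it under a majorant condition. Piétrus and Jean-Alexis [16] added the term $g$, following the Newton–secant method of Cătinaş [5]. In these works the set-valued part is constant.

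Methods which approximate a moving set-valued part are due to Azé and Chou [1], Dias and Smirnov [7] and Gaydu and Geoffroy [11]. Baier and Hessel-von Molo [2] apply the Newton and secant methods after embedding the values in a space of directed sets. Recently, Roubal [20] obtained a semilocal theorem for the semismooth\* Newton method in $\mathbb R^n$. It assumes a bound on regular coderivative pairs and a decrease condition, which are derived there from semismoothness\* and strong metric subregularity. The latter property makes solutions isolated, which those of (1.1) usually are not.

Our starting point is the paper of Gaydu, Yacinthe, Nuiro and Pietrus [12]. For a map $F$ with Nachi–Penot derivative $A$ [14], they take $x_{k+1}$ to be a point nearest to $x_k$ among the solutions $x$ of

$$0\in (f+g)(x_k)+\big(\nabla f(x_k)+A(x_k)+[x_{k-1},x_k;g]\big)(x-x_k)+F(x_k)-K. \tag{1.2}$$

Their Theorem 3.3 gives semilocal convergence of order $(1+\sqrt5)/2$ for reflexive $X$ and compact convex values, under Robinson's surjectivity condition and several smallness conditions.

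This theorem has three further limitations. It assumes that $F(x_k)\subset F(x_{k+1})$ along the unknown iterates. Its condition (ix) can hold only if $A=0$ (Remark 3.9). Finally, Nachi–Penot differentiability on a connected open set already forces the values to be translates of one set (Proposition 2.3).

In the present paper we linearize the support function of $F$, whose derivative in $x$ is assumed to be Lipschitz. Then (1.1) becomes a system of smooth scalar inequalities. The difficulty is that the linearized system may have no solution, even arbitrarily close to a regular solution of (1.1) (Example 1). The theory of [4, 13, 19] therefore does not apply to it. We show by an averaging argument that the inconsistency is only of second order, provided that each violated inequality, taken alone, has a slope bounded away from zero.

This leads to our main result, Theorem 3.4, for a modified algorithm with a bound on the steps. It allows values which change shape, and it needs no reflexivity, compactness, nesting or surjectivity. Its convergence threshold is optimal for every choice of the constants in Corollary 3.5 (Proposition 3.6). For the original algorithm (1.2) in a reflexive space, Theorem 3.8 contains the theorem of [12], with the bound on the first step which is used in its proof.

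Several ingredients come from earlier work. Differentiating a convex-valued map through an embedding of its values is classical, see Banks and Jacobs [3]. Dien and Yen [8] used support functions to prove implicit function theorems. The use of short steps to enlarge the convergence region is found, for equations, in Polyak and Tremba [17], and our integral condition is of the Hadamard–Graves type familiar from existence theorems. Our subproblem is related to those of Nesterov [15] and of the LP-Newton method [9], and to the prox-linear method, which converges quadratically near sharp minima [6]. The quadratic majorant of Theorem 3.8 follows Potra and Pták [18].

Section 2 contains the background and the structure of Nachi–Penot differentiable maps. The method is described and analysed in Section 3, and Section 4 gives examples.

## 2. Background material

All spaces are real and $X_0\subset X$ is open. We write $\mathbb B_t(x)$ for the closed ball of center $x$ and radius $t$, $\mathbb B_Y$ for the closed unit ball of $Y$, and $t^+=\max\{t,0\}$. Put

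$$K^\circ=\{p\in Y^*\mid \langle p,z\rangle\le0\text{ for all }z\in K\},\qquad P=\{p\in K^\circ\mid\|p\|\le1\}.$$

By the Hahn–Banach theorem, every nonempty convex set $C\subset Y$ satisfies

$$\operatorname{dist}(0,C-K)=\sup_{p\in P}\ \inf_{y\in C}\ \langle p,y\rangle. \tag{2.1}$$

A divided difference of $g$ at $u\neq v$ is an operator $[u,v;g]\in\mathcal L(X,Y)$ with $[u,v;g](v-u)=g(v)-g(u)$. If the second order divided differences are bounded by $K_1$, as in [12], then for distinct $u,v,w\in X_0$,

$$\|[v,w;g]-[u,v;g]\|\le K_1\|w-u\|. \tag{2.2}$$

**Remark 2.1.** Inequality (2.2) extends to all triples. Indeed, two pairs $(u,v)$ and $(u',v')$ of distinct points in $\mathbb B_\varepsilon(x)\subset X_0$ are joined by a chain $(u,v),(v,w),(w,w'),(w',u'),(u',v')$, where $w,w'$ are two further points of the ball. Their divided differences thus differ by at most $8K_1\varepsilon$. So $[u,v;g]$ has a limit as $u,v\to x$. This limit is $\nabla g(x)$, and we denote it by $[x,x;g]$. The cases $u=v$ and $v=w$ of (2.2) follow by passing to the limit. The chain $(u,v),(v,u'),(u'',v),(v,u)$, with distinct $u',u''\to u$, gives $[u,v;g]=[v,u;g]$, which is the case $u=w$.

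When $F$ has nonempty bounded values, its lower support function is

$$\sigma(x,p)=\inf_{y\in F(x)}\langle p,y\rangle .$$

**Definition 2.2** ([14]). *The map $F$ is N-P-differentiable at $x$, with derivative $A(x)\in\mathcal L(X,Y)$, if it is lower semicontinuous at $x$ and*

$$o_x(d):=\sup_{y\in F(x+d)}\operatorname{dist}\big(y,F(x)+A(x)d\big)$$

*satisfies $o_x(d)/\|d\|\to0$ as $d\to0$.*

This property is very restrictive when it holds at every point.

**Proposition 2.3.** *Let $X_0$ be connected, and let $F$ have nonempty bounded closed convex values and be N-P-differentiable at every point of $X_0$. Then $F(x)=\varphi(x)+C$ for a fixed set $C$ and a Fréchet differentiable function $\varphi:X_0\to Y$ with $\nabla\varphi=A$.*

Proof. Fix $p\in Y^*$. Definition 2.2 gives

$$\sigma(x+d,p)\ge\sigma(x,p)+\langle p,A(x)d\rangle-\|p\|\,o_x(d). \tag{2.3}$$

Hence $\sigma(\cdot,p)$ is lower semicontinuous. It is also upper semicontinuous, because $F$ is lower semicontinuous. The continuous function $w=\sigma(\cdot,p)+\sigma(\cdot,-p)$ satisfies $w(x+d)\ge w(x)-2\|p\|o_x(d)$. Along any segment its lower right Dini derivative is nonnegative, so it is nondecreasing. Reversing the segment shows that $w$ is locally constant, hence constant.

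Inequality (2.3) for $-p$ now gives the opposite estimate for $p$, so that

$$|\sigma(x+d,p)-\sigma(x,p)-\langle p,A(x)d\rangle|\le\|p\|\,o_x(d). \tag{2.4}$$

For $p,p'\in Y^*$ and $\lambda\in\mathbb R$, the function $\sigma(\cdot,p+\lambda p')-\sigma(\cdot,p)-\lambda\sigma(\cdot,p')$ therefore has derivative zero and is constant. Fix $\hat x\in X_0$. It follows that $p\mapsto\sigma(x,p)-\sigma(\hat x,p)$ is a bounded linear functional $\varphi(x)\in Y^{**}$.

By (2.4), $\varphi$ is Fréchet differentiable with derivative $A$. Its composition with the quotient map onto $Y^{**}/Y$ has derivative zero and vanishes at $\hat x$, so $\varphi(x)\in Y$. The closed convex sets $F(x)$ and $\varphi(x)+F(\hat x)$ have the same support function, hence coincide. □

From now on we make the following standing assumptions.

- **(H1)** $f:X_0\to Y$ is Fréchet differentiable and $\nabla f$ is Lipschitz with constant $L$.
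- **(H2)** $g:X_0\to Y$ has divided differences satisfying (2.2).
- **(H3)** For $x\in X_0$, the set $F(x)$ is nonempty, bounded and convex, and $F(x)-K$ is closed. For $p\in K^\circ$, the function $\sigma(\cdot,p)$ is Fréchet differentiable, and its derivative $\nabla\sigma(\cdot,p)$ is Lipschitz with constant $\mu\|p\|$.

We set

$$a=\frac{L+\mu}2+K_1 .$$

The derivative $\nabla\sigma(x,p)$ is positively homogeneous in $p$, but need not be linear. For instance, (H3) holds for a finite sum $F(x)=\sum_i\rho_i(x)C_i$, where the $C_i$ are nonempty compact convex sets and the functions $\rho_i\ge0$ have Lipschitz derivatives.

Suppose that $F$ is N-P-differentiable, with nonempty bounded closed convex values and $F(x)-K$ closed, and that $\nabla f+A$ is $L$-Lipschitz. On each component of $X_0$ we may move the function $\varphi$ of Proposition 2.3 from $F$ to $f$. Then (H1) and (H3) hold with $\mu=0$. We call this the *N-P case*.

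## 3. Description and convergence of the method

### 3.1. Description of the algorithm

For $x\in X_0$ and $p\in K^\circ$, put

$$\psi(x,p)=\langle p,f(x)+g(x)\rangle+\sigma(x,p),\qquad r(x)=\sup_{p\in P}\psi(x,p).$$

By (2.1), $r(x)$ is the distance from $0$ to the right-hand side of (1.1). Thus $x$ is a solution exactly when $r(x)=0$. We say that $p$ is *violated at* $x$ if $p\in K^\circ$, $\|p\|=1$ and $\psi(x,p)>0$.

For $u,v\in X_0$, define

$$\xi_{u,v}(p)=\big(\nabla f(v)+[u,v;g]\big)^*p+\nabla\sigma(v,p),\qquad m_{u,v}(d)=\sup_{p\in P}\big\{\psi(v,p)+\langle\xi_{u,v}(p),d\rangle\big\}.$$

The function $m_{u,v}$ is convex and nonnegative, and $m_{u,v}(0)=r(v)$. For small $d$ and $p\in P$ we have

$$|\langle\nabla\sigma(v,p),d\rangle|\le|\sigma(v+d,p)|+|\sigma(v,p)|+\tfrac\mu2\|d\|^2 .$$

By the Banach–Steinhaus theorem, $\nabla\sigma(v,\cdot)$ is bounded on $P$. Together with (H1)–(H3), this shows that $m_{u,v}$ is Lipschitz on $X$ and that $r$ is Lipschitz on every ball contained in $X_0$.

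The algorithm has two parameters: a number $\nu>0$ with $\nu\ge\mu$, and a step bound $\delta\in(0,\infty]$. Given $x_{k-1}$ and $x_k$, write $m_k=m_{x_{k-1},x_k}$ and consider the convex problem

$$\text{Minimize}\ \Big\{\max\{m_k(d),\ \nu\|d\|^2\}\ \Big|\ \|d\|\le\delta\Big\}. \tag{3.1}$$

Let $V_k$ be its infimum and let $s_k=\min\{\delta,\sqrt{V_k/\nu}\}$. We take $x_{k+1}=x_k+d_k$, where $d_k$ is any vector such that

$$\|d_k\|\le s_k,\qquad m_k(d_k)\le V_k+\nu s_k^2 . \tag{3.2}$$

Every minimizer of (3.1) satisfies (3.2). A vector satisfying (3.2) exists even when there is no minimizer. Indeed, if $r(x_k)=0$, then $s_k=0$, and $d_k=0$ keeps the sequence at the solution $x_k$. Otherwise $V_k>0$ by continuity of $m_k$. A minimizing sequence $(d^n)$ has $\limsup\|d^n\|\le s_k$ and $\limsup m_k(d^n)\le V_k$. For large $n$, the radial retraction of $d^n$ onto $\mathbb B_{s_k}(0)$ then satisfies (3.2).

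### 3.2. Convergence analysis

We begin with two elementary estimates.

**Lemma 3.1.** *Let $u,v,u',v'\in X_0$ and $p\in P$, and let the segment from $v$ to $v+d$ lie in $X_0$. Then*

$$|\psi(v+d,p)-\psi(v,p)-\langle\xi_{u,v}(p),d\rangle|\le\big(a\|d\|+K_1\|v-u\|\big)\|d\|, \tag{3.3}$$

$$\|\xi_{u',v'}(p)-\xi_{u,v}(p)\|\le(L+\mu+K_1)\|v'-v\|+K_1\|u'-u\|. \tag{3.4}$$

*In particular, the right-hand side of (3.3) bounds $|r(v+d)-m_{u,v}(d)|$.*

Proof. The Taylor remainders of $f$ and $\sigma$ contribute at most $\frac{L+\mu}2\|d\|^2$ to (3.3). The remaining term is

$$g(v+d)-g(v)-[u,v;g]d=\big([v,v+d;g]-[u,v;g]\big)d,$$

whose norm is at most $K_1\|v+d-u\|\,\|d\|$. For (3.4), insert $[v,u';g]$ between $[u,v;g]$ and $[u',v';g]$ and use (2.2) twice. □

The next lemma replaces the perturbation theorem for convex processes used in [12, 19]. Its hypothesis concerns each inequality separately, while its conclusion provides one step for all of them.

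**Lemma 3.2.** *Let $u\in X_0$, $\mathbb B_s(v)\subset X_0$ and $\beta>0$. If $\|\xi_{u,v}(p)\|\ge\beta$ for every $p$ violated at $v$, then*

$$\inf_{\|d\|\le s}m_{u,v}(d)\le\big(r(v)-\beta s\big)^++\mu s^2 .$$

Proof. Put $\tau=(r(v)-\beta s)^+$ and $\ell(d,p)=\psi(v,p)+\langle\xi_{u,v}(p),d\rangle$. For every unit vector $p\in K^\circ$, violated or not,

$$\inf_{\|d\|\le s}\ell(d,p)=\psi(v,p)-s\|\xi_{u,v}(p)\|\le\tau .$$

By positive homogeneity this holds for all $p\in P$. For $\|d\|\le s$, let

$$G(d)=f(v)+g(v)+\big(\nabla f(v)+[u,v;g]\big)d+F(v+d).$$

By (H3),

$$\Big|\inf_{y\in G(d)}\langle p,y\rangle-\ell(d,p)\Big|\le\frac\mu2s^2\qquad(p\in P). \tag{3.5}$$

Let $C$ be the convex hull of the union of the sets $G(d)$ over $\|d\|\le s$. Then $\inf_{y\in C}\langle p,y\rangle\le\tau+\frac\mu2s^2$ for all $p\in P$. By (2.1), for each $\varepsilon>0$ there are finitely many $d_i\in\mathbb B_s(0)$, points $y_i\in G(d_i)$, weights $\lambda_i\ge0$ with sum $1$, and $z\in K$, such that

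$$\Big\|\sum_i\lambda_iy_i-z\Big\|\le\tau+\frac\mu2s^2+\varepsilon .$$

Take $d=\sum_i\lambda_id_i$, so that $\|d\|\le s$. Since $\ell$ is affine in $d$ and $\langle p,z\rangle\le0$, (3.5) gives, for every $p\in P$,

$$\ell(d,p)=\sum_i\lambda_i\ell(d_i,p)\le\Big\langle p,\sum_i\lambda_iy_i-z\Big\rangle+\frac\mu2s^2\le\tau+\mu s^2+\varepsilon .$$

Take the supremum over $p$ and let $\varepsilon\to0$. □

We also need a fact about real sequences. Let $n_0=n_1=1$ and $n_{j+1}=n_j+n_{j-1}$ be the Fibonacci numbers.

**Proposition 3.3.** *Let $R,\gamma>0$ and $\delta\in(0,\infty]$. Let $s_k\ge0$ satisfy $\sum_{k\ge1}s_k\le R$ and*

$$s_{k+1}\le\gamma s_k\max\{s_k,s_{k-1}\}\quad\text{whenever }k\ge2\text{ and }s_k<\delta .$$

*Put $N=2\lceil2R\max\{\gamma,1/\delta\}\rceil$. Then $s_k<\delta$ and $s_{k+1}\le s_k/2$ for $k\ge N$, and $\gamma s_{N+j}\le2^{-n_j}$ for $j\ge0$.*

Proof. Let $\theta=\frac12\min\{\delta,1/\gamma\}$. Since $N\theta/2\ge R$, one of the pairs $(s_1,s_2),\dots,(s_{N-1},s_N)$ has both terms at most $\theta$. If $s_{k-1},s_k\le\theta$, then $s_{k+1}\le s_k/2$. This gives the first two assertions, and the last one for $j=0,1$. For $k>N$ we have $\gamma s_{k+1}\le(\gamma s_k)(\gamma s_{k-1})$, and induction finishes the proof. □

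We can now state the main result.

**Theorem 3.4.** *Assume (H1)–(H3). Let $x_0\in X_0$, $\|x_1-x_0\|\le\alpha$ and $\mathbb B_R(x_1)\subset X_0$. Let $\omega:[0,R]\to(0,\infty)$ be a nonincreasing function such that*

*(i) for $0\le t\le R$, we have $\|\xi_{u,v}(p)\|\ge\omega(t)$ whenever $p$ is violated at $v$ and either $u,v\in\mathbb B_t(x_1)$ or $(u,v)=(x_0,x_1)$;*

*(ii) $r(x_1)<\int_0^R\omega(t)\,dt$.*

*Take $\nu>0$ with $\nu\ge\mu$, and put $c=a+K_1+2\nu$. Choose $\delta\in(0,\infty]$, as is possible by (ii), so that*

$$r(x_1)+\min\{\delta,R\}\,(cR+K_1\alpha)<\int_0^R\omega(t)\,dt. \tag{3.6}$$

*Then algorithm (3.2) is well defined. Every sequence it generates stays in $\mathbb B_R(x_1)$ for $k\ge1$ and converges to a solution $x^*$ of (1.1). With $\gamma=c/\omega(R)$ and $N$ as in Proposition 3.3,*

$$\|x_{N+j}-x^*\|\le\frac2\gamma\,2^{-n_j}\qquad(j\ge0), \tag{3.7}$$

*so the R-order is at least $(1+\sqrt5)/2$. Moreover, there is a constant $\Gamma$ such that, for all large $k$,*

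$$\|x_{k+1}-x^*\|\le\Gamma\,\|x_k-x^*\|\,\|x_{k-1}-x^*\| . \tag{3.8}$$

*If $K_1=0$, the convergence is Q-quadratic.*

Proof. Write $r_k=r(x_k)$, $\bar\delta=\min\{\delta,R\}$, $s_0=\alpha$, $t_1=0$ and $t_{k+1}=t_k+s_k$. Then $\|x_k-x_1\|\le t_k$. We prove by induction that $t_k<R$ and

$$r_k\le r_1-\int_0^{t_k}\omega(t)\,dt+\bar\delta\,(ct_k+K_1\alpha). \tag{3.9}$$

This is clear for $k=1$. Suppose that it holds up to the index $k$. From (3.6) and (3.9),

$$r_k<\int_{t_k}^R\omega(t)\,dt\le\omega(t_k)(R-t_k).$$

So $\bar s:=r_k/\omega(t_k)$ is smaller than $R-t_k$, and $\mathbb B_{\bar s}(x_k)\subset X_0$. By (i), Lemma 3.2 applies to $(x_{k-1},x_k)$ with $\beta=\omega(t_k)$. Since $\nu\ge\mu$, it gives

$$V_k\le r_k-\omega(t_k)s+\nu s^2\qquad\text{for }0\le s\le\min\{\delta,\bar s\}. \tag{3.10}$$

If $s_k>\bar s$, then $\bar s<\delta$, and (3.10) yields $\nu s_k^2\le V_k\le\nu\bar s^2$, a contradiction. Hence

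$$s_k\le\frac{r_k}{\omega(t_k)}<R-t_k . \tag{3.11}$$

In particular $t_{k+1}<R$ and $s_k\le\bar\delta$. By Lemma 3.1 and (3.2),

$$r_{k+1}\le V_k+\nu s_k^2+(as_k+K_1s_{k-1})s_k . \tag{3.12}$$

Using (3.10) with $s=s_k$ and the monotonicity of $\omega$, we obtain

$$r_{k+1}\le r_k-\int_{t_k}^{t_{k+1}}\omega(t)\,dt+\big((a+2\nu)s_k+K_1s_{k-1}\big)s_k .$$

For $k=1$ the last term is at most $\bar\delta(cs_1+K_1\alpha)$, which gives (3.9) at the index $2$. For $k\ge2$ it is at most $c\bar\delta s_k$, and (3.9) passes from $k$ to $k+1$. The induction is complete.

Thus $\sum_{k\ge1}s_k\le R$, and $(x_k)$ converges to some $x^*\in\mathbb B_R(x_1)$. Whenever $s_k<\delta$ we have $V_k=\nu s_k^2$. For such $k$, (3.11) and (3.12) give

$$\omega(R)\,s_{k+1}\le r_{k+1}\le\big((a+2\nu)s_k+K_1s_{k-1}\big)s_k\le c\,s_k\max\{s_k,s_{k-1}\}. \tag{3.13}$$

Since $s_k\to0$, we get $r_k\to0$. Hence $r(x^*)=0$, and $x^*$ solves (1.1).

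By (3.13), Proposition 3.3 applies. It gives $\|x_k-x^*\|\le2s_k$ for $k\ge N$, and (3.7) follows. Let $\Lambda$ be a Lipschitz constant of $r$ on $\mathbb B_R(x_1)$. By (3.11), $s_k\le\Lambda\|x_k-x^*\|/\omega(R)$. For $k>N$ we have $\|x_{k+1}-x^*\|\le2\gamma s_ks_{k-1}$, which proves (3.8) with $\Gamma=2\gamma\Lambda^2/\omega(R)^2$. If $K_1=0$, then (3.13) gives $s_{k+1}\le\gamma s_k^2$, and the same argument gives $\|x_{k+1}-x^*\|\le\Gamma\|x_k-x^*\|^2$. □

We now express the criterion through constants like those of [12]. Let $B>0$ and $M_1\in[0,\infty]$, and consider the following conditions.

- **(a)** $\|\xi_{x_0,x_1}(p)\|\ge1/B$ for every $p$ which is violated at some point of $\mathbb B_R(x_1)$.
- **(b)** $\|\xi_{u,v}(p)-\xi_{x_0,x_1}(p)\|\le M_1$ for all $u,v\in\mathbb B_R(x_1)$ and $p\in P$.

Condition (b) is empty when $M_1=\infty$. Condition (a) can be verified from the starting data. By (3.3), one may disregard every $p$ for which

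$$\psi(x_1,p)+\big(\|\xi_{x_0,x_1}(p)\|+K_1\alpha+aR\big)R\le0 .$$

**Corollary 3.5.** *Assume (H1)–(H3), (a) and (b), with $x_0\in X_0$, $\|x_1-x_0\|\le\alpha$ and $\mathbb B_R(x_1)\subset X_0$. If*

$$r(x_1)<\int_0^R\omega_0(t)\,dt,\qquad\text{where }\ \omega_0(t)=\Big(\frac1B-\min\{M_1,\ K_1\alpha+2at\}\Big)^+, \tag{3.14}$$

*then Theorem 3.4 applies with $\omega=\omega_0$ and some radius $R'<R$.*

Proof. Choose $R'$ with $r(x_1)<\int_0^{R'}\omega_0<\int_0^R\omega_0$. Then $R'<R$ and $\omega_0(R')>0$. For $u,v\in\mathbb B_t(x_1)$, (3.4) gives $\|\xi_{u,v}(p)-\xi_{x_0,x_1}(p)\|\le K_1\alpha+2at$. Together with (a) and (b), this proves (i). □

Two cases of (3.14) deserve mention.

- If $BM_1<1$ and $M=B/(1-BM_1)$, it suffices that $R>M\,r(x_1)$. No smallness of $L$, $\mu$, $K_1$ or $\alpha$ is required.
- If $M_1=\infty$, it suffices that $BK_1\alpha+2B\sqrt{a\,r(x_1)}<1$ and that $R$ exceed the smallest root of $at^2-(1/B-K_1\alpha)t+r(x_1)$.

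No method can have a larger threshold in terms of these constants.

**Proposition 3.6.** *Let $B,\alpha,R>0$, $L,\mu,K_1\ge0$ and $M_1\in[0,\infty]$ be arbitrary, and let $\varepsilon>\int_0^R\omega_0$. There is a problem (1.1) satisfying (H1)–(H3), (a) and (b), with $\|x_1-x_0\|=\alpha$ and $r(x_1)=\varepsilon$, which has no solution in $\mathbb B_R(x_1)$.*

Proof. If $K_1\alpha>\min\{M_1,1/B\}$, decrease $K_1$ until equality holds. This does not change $\omega_0$. Put

$$\bar t=\sup\{t\ge0\mid K_1\alpha+2at\le M_1\},\qquad J(x)=\int_0^x\min\{t^+,\bar t\}\,dt .$$

Take $X_0=X=Y=\mathbb R$, $K=\mathbb R_-$, $x_0=-\alpha$, $x_1=0$ and

$$f(x)=\varepsilon-\frac xB+LJ(x),\qquad F(x)=\mu J(x)\,[1,2],$$

$$g(x)=K_1\int_0^x\big(\alpha+2\min\{\max\{t,-\alpha\},\bar t\}\big)\,dt .$$

Then (H1) and (H3) hold, and (H2) holds because $g'$ is $2K_1$-Lipschitz. The only unit vector of $K^\circ$ is $p=1$. Since $[x_0,x_1;g]=0$, we have $\xi_{x_0,x_1}(1)=-1/B$, which gives (a). The difference $\xi_{u,v}(1)-\xi_{x_0,x_1}(1)=(L+\mu)J'(v)+[u,v;g]$ lies between $-K_1\alpha$ and $M_1$, which gives (b).

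Finally, $\psi(0,1)=\varepsilon$. The derivative of $\psi(\cdot,1)$ is at most $K_1\alpha-1/B\le0$ for $x\le0$, and at least $-\omega_0(x)$ for $x\ge0$. Hence $\psi(x,1)>0$ for all $x\le R$. □

The hypotheses of Theorem 3.4 are always met near a solution $\bar x$ at which $H=f+g+F-K$ is metrically regular. The following weaker property is enough.

**Corollary 3.7.** *Assume (H1)–(H3). Let $\bar x\in X_0$ solve (1.1), and suppose that for some $\kappa>0$ we have $\kappa t\,\mathbb B_Y\subset H(\mathbb B_t(\bar x))$ for all small $t>0$. Fix $\nu>0$ with $\nu\ge\mu$, and fix $\delta\in(0,\infty]$. Then Theorem 3.4 applies to all $x_0,x_1$ close enough to $\bar x$.*

Proof. Fix such a $t$ with $\mathbb B_t(\bar x)\subset X_0$ and $at\le\kappa/4$. Let $p\in K^\circ$ be a unit vector with $\|\xi_{\bar x,\bar x}(p)\|<\kappa/2$. The hypothesis gives $\inf_{\|d\|\le t}\psi(\bar x+d,p)\le-\kappa t$, so $\psi(\bar x,p)\le-\kappa t/4$ by (3.3). Using (3.3) again, we get

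$$\psi(\cdot,p)\le\kappa t\big(-\tfrac14+\tfrac16+\tfrac1{36}\big)<0\quad\text{on }\mathbb B_{t/3}(\bar x).$$

Every $p$ violated at a point of this ball therefore has $\|\xi_{\bar x,\bar x}(p)\|\ge\kappa/2$. By (3.4), it has $\|\xi_{u,v}(p)\|\ge\kappa/3$ for all $u,v$ in the ball. Take $\omega=\kappa/3$ and $0<R\le t/6$ with $cR\le\kappa/6$. Then (i) and (3.6) hold for $x_0,x_1$ close to $\bar x$, since $r(x_1)$ and $\alpha=\|x_1-x_0\|$ tend to $0$. □

### 3.3. The Nachi–Penot case

When $\mu=0$ and $X$ is reflexive, we can dispense with $\nu$ and $\delta$. Let $x_{k+1}$ be any solution of

$$\text{Minimize}\ \big\{\|x-x_k\|\ \big|\ m_k(x-x_k)=0\big\}. \tag{3.15}$$

In the N-P case, (2.1) shows that the constraint in (3.15) is (1.2). So (3.15) is then exactly the algorithm of [12].

Given $\eta>0$, define $t_0=-\alpha$, $t_1=0$, $t_2=\eta$ and, with $s_k=t_{k+1}-t_k$,

$$\beta_{k+1}s_{k+1}=(as_k+K_1s_{k-1})s_k\qquad(k\ge1). \tag{3.16}$$

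We use this recurrence in either of two situations.

- **(I)** $BK_1\alpha+2\sqrt{aB\eta}<1$. Here $\beta_k=1/B-Lt_k-K_1(\alpha+t_{k-1}+t_k)$.
- **(II)** $BM_1<1$ and $M(a\eta+K_1\max\{\alpha,\eta\})<1$, where $M=B/(1-BM_1)$. Here $\beta_k=1/M$.

**Theorem 3.8.** *Let $X$ be reflexive, let (H1)–(H3) hold with $\mu=0$, and assume (I) or (II). Then $(t_k)$ is nondecreasing and has a finite limit $t^*$. In case (I), $t^*$ is the smallest root of*

$$\pi(t)=at^2-(1/B-K_1\alpha)t+\eta/B .$$

*Suppose that $x_0\in X_0$, $\|x_1-x_0\|\le\alpha$, $\mathbb B_{t^*}(x_1)\subset X_0$, and that (a) and (b) hold with $R=t^*$. Suppose also that, for $k=1$, problem (3.15) has a feasible point in $\mathbb B_\eta(x_1)$.*

*Then (3.15) is well defined. Every sequence it generates converges to a solution $x^*$ of (1.1), satisfies (3.8), and obeys*

$$\|x_k-x^*\|\le t^*-t_k\qquad(k\ge1).$$

*In case (I) these bounds are all attained by a scalar problem.*

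Proof. In case (II), let $\theta=M(a\eta+K_1\max\{\alpha,\eta\})$. Induction gives $s_{k+1}\le\theta s_k$ for $k\ge1$, so $t^*\le\eta/(1-\theta)$.

In case (I), let $\hat t$ be the smallest root of $\pi$. It is positive and $\pi'(\hat t)<0$. We have $\beta_k=-\pi'(t_k)+K_1s_{k-1}$, and hence

$$\pi(t_k+s)=\pi(t_k)-\beta_ks+(as+K_1s_{k-1})s. \tag{3.17}$$

Suppose that $t_{k-1}\le t_k\le\hat t$ and $\beta_ks_k=\pi(t_k)$, as is true for $k=1$. Then $\beta_k\ge-\pi'(\hat t)>0$ and $s_k\ge0$. Taking $s=\hat t-t_k$ in (3.17) gives $t_{k+1}\le\hat t$, so $\beta_{k+1}>0$. Taking $s=s_k$ gives $\pi(t_{k+1})=\beta_{k+1}s_{k+1}$. Thus $(t_k)$ is nondecreasing and bounded by $\hat t$. Since $\pi(t_k)\le s_k/B\to0$, its limit is $\hat t$. In both cases $\inf_k\beta_k>0$.

Put $d_k=x_{k+1}-x_k$. The feasible set of (3.15) is closed and convex, so by reflexivity a minimizer exists whenever this set is nonempty. In particular $x_2$ exists and $\|d_1\|\le s_1$. Let $k\ge2$, and suppose that $\|d_j\|\le s_j$ for $0\le j<k$. Since $m_{k-1}(d_{k-1})=0$, Lemma 3.1 and (3.16) give

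$$r(x_k)\le\big(a\|d_{k-1}\|+K_1\|d_{k-2}\|\big)\|d_{k-1}\|\le\beta_ks_k . \tag{3.18}$$

Every $p$ violated at $x_k$ satisfies $\|\xi_{x_{k-1},x_k}(p)\|\ge\beta_k$. This follows from (a) and (3.4) in case (I), and from (a) and (b) in case (II).

Let $s=r(x_k)/\beta_k\le s_k$, so that $\mathbb B_s(x_k)\subset\mathbb B_{t^*}(x_1)$. By Lemma 3.2, the infimum of $m_k$ over $\mathbb B_s(0)$ is $0$. It is attained by weak compactness. Hence $x_{k+1}$ exists, and every choice of it satisfies

$$\|d_k\|\le r(x_k)/\beta_k\le s_k . \tag{3.19}$$

This proves convergence and the error bounds, and (3.18) gives $r(x^*)=0$. By (3.18) and (3.19), Proposition 3.3 applies to $(\|d_k\|)$ with $\delta=\infty$. Then (3.8) follows as in Theorem 3.4.

For the last assertion, take $X=Y=\mathbb R$, $K=\mathbb R_-$, $F=\{0\}$, $x_0=-\alpha$, $x_1=0$ and

$$f(x)=\frac{\eta-x}B+\frac L2x^2,\qquad g(x)=K_1x(x+\alpha).$$

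Then $f+g=\pi$ and $f'(t_k)+[t_{k-1},t_k;g]=-\beta_k$, so $x_k=t_k$ for all $k$. □

**Remark 3.9.** We compare this with [12, Theorem 3.3], using the numbering of its hypotheses. There, $\|A(x)\|\le K_2$ and $q=M^2(L/2+2K_1)<1$. Condition (ix) asks that $q^{n_{l-1}}+MK_2\le q^{n_{l-2}}$ for all $l$. Letting $l\to\infty$ gives $K_2=0$, so $A=0$ and we are in the N-P case.

Condition (i) says that, for $B'>B$ and $\|y\|\le1$, there is $d$ with $\|d\|\le B'$ and $Td\in y+K$, where $T$ is the operator in (1.2) for $k=1$. For $p\in K^\circ$ this gives $-B'\|T^*p\|\le\langle p,y\rangle$, and (a) follows. Condition (vii) gives (b).

Condition (vi) is printed with $\|x_2-x_1\|\le\beta$, but the proof in [12] uses $\|x_2-x_1\|\le\beta-\alpha$. With the latter bound we may take $\eta=\beta-\alpha\le\alpha\le M$. Then $M(a\eta+K_1\alpha)\le q<1$, so (II) holds, and our $(t_k)$ is the majorizing sequence of [12] shifted by $\alpha$.

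Theorem 3.8 thus contains that result without using the nesting condition (iv). It also admits any Lipschitz derivative $A$, however large its norm.

## 4. Numerical examples

In the examples below $g=0$ and $K=\{0\}$, and all computations are in closed form.

**Example 1.** Consider the inclusion

$$0\in x+x^2[-1,1].$$

Here $\sigma(x,p)=-x^2|p|$, $\mu=2$ and $a=1$. By Proposition 2.3, $F$ is not N-P-differentiable on any interval. For $0<|x_k|<1/2$,

$$m_k(x-x_k)=|x|-2x_kx+x_k^2\ge x_k^2>0\qquad(x\in\mathbb R).$$

The linearized support inequalities are therefore inconsistent, however close $x_k$ is to the solution $0$. In particular, a term of order $s^2$ is needed in Lemma 3.2.

Take $\nu=2$, $\delta=\infty$, $x_0=x_1=0.03$, $R=0.05$ and $\omega(t)=0.94-2t$. Condition (i) of Theorem 3.4 holds, and (3.6) reads $0.0416<0.0445$. The minimizer of (3.1) gives

$$x_{k+1}=\frac{2x_k^2}{1+2x_k+\sqrt{1+4x_k-4x_k^2}} .$$

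*Table 1. Iterates for Example 1.*

| step $k$ | $x_k$ |
|---|---|
| 1 | $3\times10^{-2}$ |
| 2 | $8.504\times10^{-4}$ |
| 3 | $7.220\times10^{-7}$ |
| 4 | $5.213\times10^{-13}$ |

**Example 2.** On $X_0=(-2,2)$, let $F(x)=(1+x/2)[-1,1]$, and consider the two problems given by $f(x)=\pm(1+x)$. Both have the solution set $[-4/3,0]$, and $\mu=0$. From $x_k>0$, scheme (1.2) with a number $A$ in place of $A(x_k)$ gives

$$x_{k+1}=\Big(1-\frac1{2(1\pm A)}\Big)x_k$$

whenever $1\pm A\ne0$. Whatever $A$ is, one of the two problems has $x_{k+1}\ge x_k/2$. So no linear operator depending only on $F$ and $x_k$ can play the role of the derivative. Method (3.15) reaches the solution $0$ in one step for both problems.

**Example 3.** Let $X=\mathbb R$, let $Y$ be the Euclidean plane, and take $f(x)=(1+x,0)$ and $F(x)=\mathbb B_Y$. The surjectivity condition of [12] fails, since $\dim X<\dim Y$. On the other hand, $\xi_{u,v}(p)=p_1$, and every $p$ violated at a point of $[-1,1]$ has $p_1>1/2$. Thus (a) and (b) hold on every ball contained in $[-1,1]$, with $B=2$ and $M_1=0$. Corollary 3.5 applies, for instance, with $x_1=1/4$ and $R=3/4$.

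## 5. Concluding remarks

For bounded closed convex values, Nachi–Penot differentiability on a connected open set describes only translations. Linearizing the support function extends the Newton–secant method to values which change shape. Under (H1)–(H3), the order $(1+\sqrt5)/2$ is preserved and the threshold (3.14) is optimal.

Some restrictions remain. As in [12], the bound on the divided differences implies that $g$ is differentiable (Remark 2.1). Assumption (H3) excludes support functions with a kink in $x$, such as that of $\rho(x)[0,1]$ at a simple zero of $\rho$ when $K=\{0\}$. Subproblem (3.1) is convex but in general semi-infinite. Finally, our bound $N$ on the number of initial steps grows like the inverse of the margin in condition (ii) of Theorem 3.4. We do not know whether this growth is necessary when $\mu>0$.
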